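# The Price of Cross-Order Information: Time–Accuracy Trade-offs for Non-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orders of a non-uniform hypergraph share their nodes but can differ greatly in their numbers of hyperedges. We determine what one order is worth to the others when computation time is limited. We consider latent space models with any latent distribution, any bounded scores, and about $n^{\alpha_m}$ hyperedges of order $m$. Three rules assign prices to features of the latent position. For every $\delta\in[0,1)$ and almost every choice of exponents, the features of price zero determine a limiting error that is attained in time $\exp\{O(n^\delta\log n)\}$ and that no polynomial estimator of degree $n^\delta$ improves. Small positive prices are the exponents of the best attainable correlations. The answer cannot be read off one order at a time. An order with polynomially fewer than $n$ hyperedges misses almost every node and leaves the Bayes risk unchanged in the limit, yet it can lower the polynomial-time threshold of another order by a power of $n$. Orders with fewer than $n^{(1+\delta)/2}$ hyperedges can always be discarded, and this exponent is sharp.

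## 1 Introduction

Classical network models describe interactions between two nodes, but many data sets record groups, such as the authors of an article or the proteins in a complex. A hypergraph stores each group as a hyperedge, whose size is called its order. Latent space models (Hoff et al. 2002) extend to such data by letting one latent position per node drive all orders. The orders are seldom equally well observed. In the coauthorship data of Nie et al. (2026), 644 authors form 282 hyperedges of order three, 89 of order four and 20 of order five. Each of these orders has fewer hyperedges than there are nodes.

Nie et al. (2026) proposed that the orders should help one another computationally. Their estimator, CINE, uses lower orders to choose which absent hyperedges to evaluate, and the user exchanges accuracy for time partly by choosing which orders to retain. Their error bounds assume a pairwise inner-product score and at least of order $n\log n$ hyperedges in each retained order, and they leave more general scores open. Behind the proposal lies a question that involves no particular estimator. Given a time budget, what is the best accuracy, and which orders are needed to reach it?

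For a single order, much is known. Planted parity problems of order $m$ appear to need $n^{m/2}$ constraints for polynomial time (Feldman et al. 2018), and fewer suffice in subexponential time (Raghavendra et al. 2017; Basu et al. 2025). Kunisky (2024) showed that a "marginal order" governs low-degree bounds for detection in general block models. Low-degree bounds for estimation were developed for specific models by Schramm and Wein (2022), Sohn and Wein (2025) and Fu and Sohn (2026).

For several orders, Fernandez et al. (2026) reach the Kesten–Stigum bound in non-uniform block models of constant average degree. Closest to our question, Tabanelli et al. (2025) study a Gaussian model in which a signal recovered from a matrix makes a tensor tractable. This is a staircase effect like that in multi-index learning (Abbe et al. 2023): one learned feature opens the way to the next. Revealed labels are also known to help in graph block models (Kanade et al. 2016).

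A staircase of learned features does not answer the question, because an order can help without anything being learned from it. In Example 1 below, hyperedges of order twelve need $n^6$ observations at polynomial time. Adding $n^{0.9}$ ordinary edges, which touch a vanishing fraction of the nodes, moves this threshold to $n^2$. Such weak hints can be passed along hyperedges, intersected and amplified by other orders. A complete answer has to account for all these combinations and show that nothing else helps.

We do so by giving each feature of the latent position a *price*. Informally, a feature has price $t$ if the data point to about $n^{1-t}$ nodes on which it is visible. We make four contributions.

(i) We identify the limiting error at every subexponential time scale, for arbitrary scores, latent distributions and polynomial densities. An algorithm attains it and a low-degree lower bound matches it.

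(ii) We show that prices are the exponents of the best correlations with features that cannot be learned.

(iii) We give a sharp rule for discarding orders, and show that the remaining ones can trade against each other at arbitrary integer rates.

(iv) We prove the lower bounds by an expansion that resamples each latent position at most once. It is sharp in the degree exponent throughout the subexponential range.

## 2 Methodology

### 2.1 Shared Latent Space Model with General Scores

Let $z_1,\dots,z_n$ be independent with law $\pi$ on a Borel set $\mathcal Z\subseteq\mathbb R^r$. Let $\mathcal M$ be a finite set of orders $m\ge2$, with largest element $M$. Each order has a bounded symmetric Borel score $s_m:\mathcal Z^m\to\mathbb R$ and an exponent $\alpha_m\in(0,m)$. Put $f_m=e^{s_m}$ and $\varrho_m=n^{\alpha_m-m}$.

A *candidate* is a set $e$ of $m\in\mathcal M$ nodes. Given the positions, the indicators $A_e$ that the candidates are present are independent, with means

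$$
p_e=\operatorname{logit}^{-1}\{\log\varrho_m+s_m(z_e)\}=\frac{\varrho_mf_m(z_e)}{1+\varrho_mf_m(z_e)}. \tag{1}
$$

Order $m$ thus has about $n^{\alpha_m}$ hyperedges. We call it *sublinear* if $\alpha_m<1$, *dense* if $\alpha_m>m/2$, and *sparse* if $\alpha_m\le m/2$. The model is fixed as $n\to\infty$, and constants $C$ may depend on it.

Model (1) includes the score of Nie et al. (2026), which is proportional to $\sum_{i<j}z_i^\top z_j$. It also includes multilinear scores of the type used by Zhen and Wang (2023), and block models when $\mathcal Z$ is finite. We measure the accuracy of estimates $\widehat p_e$ by

$$
\mathrm{RelMSE}_m=\frac{\sum_{|e|=m}\mathbb E(\widehat p_e-p_e)^2}{\sum_{|e|=m}\mathbb Ep_e^2}.
$$

### 2.2 Prices and Cross-order Estimation

A *feature* is a bounded Borel function on $\mathcal Z$. The *contraction* of a kernel $T$ on $\mathcal Z^k$ with features $g_2,\dots,g_k$ is

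$$
T[g_2,\dots,g_k](z)=\int T(z,z_2,\dots,z_k)\prod_{j=2}^kg_j(z_j)\,d\pi(z_j).
$$

**Definition 1 (Prices).** Fix $a\in\mathbb R^{\mathcal M}$ and $\delta\in[0,1)$, and put $\kappa=(1-\delta)/2$. Prices are assigned by finitely many applications of the following rules. A feature may have several prices.

- **(R0)** The constant $1$ has price $0$. Every feature has price $\kappa$.
- **(R1)** If $g,g'$ have prices $t,t'$, then $gg'$ has price $t+t'$.
- **(R2)** If $g_2,\dots,g_m$ have prices $t_2,\dots,t_m$, then $f_m[g_2,\dots,g_m]$ has price $(1-a_m+\sum_jt_j)_+$.

Let $V_t(a,\delta)\subseteq L^2(\pi)$ be the closed span of the features with a price at most $t$. Let $\mathcal A(a,\delta)$ be the $\sigma$-field generated by the features of price zero, modulo null sets. With norms taken in $L^2(\pi^{\otimes m})$, define

$$
R_m(a,\delta)=\frac{\|f_m-\mathbb E\{f_m\mid\mathcal A(a,\delta)^{\otimes m}\}\|^2}{\|f_m\|^2}.
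$$

To interpret the rules, picture a feature of price $t$ as a set of $n^{1-t}$ nodes whose composition is tilted by that feature. Rule (R1) intersects two such sets. Rule (R2) collects the nodes that lie in a hyperedge whose other members belong to given sets. Rule (R0) describes the effect of computation: a convex program with the allowed running time performs as if every feature were available at price $\kappa$.

The estimator follows these rules. First, it splits the hyperedges of each sparse order into nearly independent *folds* and orders the nodes of each hyperedge at random.

Second, it represents a feature of price $t<\kappa$ by a sparse random vector $w\in\mathbb R^n$. Given vectors $w^{(k+1)},\dots,w^{(m)}$ and a fresh fold of order $m$, it forms the array

$$
N(x)=\sum_{(x,i_{k+1},\dots,i_m)\in\text{fold}}\ \prod_{j>k}w^{(j)}_{i_j},\qquad x\in[n]^k. \tag{2}
$$

For $k=1$ this is the vector prescribed by (R2). Entrywise products implement (R1).

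Third, when $N$ has enough nonzero entries, it rescales $N$ to an array $Y$ and computes

$$
\widehat T\in\operatorname*{arg\,max}_{\Psi\in B\mathcal K}\ 2\langle Y,\Psi\rangle_n-\|\Psi\|_n^2. \tag{3}
$$

Here $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ average over $[n]^k$, $B$ is a constant, and $\mathcal K$ is a sum-of-squares relaxation of the bounded rank-one arrays. This step follows the approach of Barak and Moitra (2016) to tensor completion. The leading singular directions of $\widehat T$ supply new learned features.

**Algorithm 1.** The input includes finitely many derivations of price-zero features.

1. Fit each dense order by (3), and split each sparse order into folds.
2. Process the derivations from the bottom up. At a use of (R2) with resulting price below $\kappa$, leave free the slots of the $k-1$ inputs priced at $\kappa$ or more, and form (2) from the other inputs.
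3. If $k=1$ and the price is positive, keep the resulting vector. Otherwise solve (3), and keep a finite net of its leading singular directions as a list of possible features.
4. Assemble estimates of $f_m$ from the lists, and select one on a fresh fold.

### 2.3 Computation

All arrays have at most $n^M$ entries, and all lists have bounded length. Problem (3) is a semidefinite program of size $n^{O(n^\delta)}$. The total time is therefore $\exp\{O(n^\delta\log n)\}$, which is polynomial for $\delta=0$. The algorithm depends on the model and on the target accuracy through finitely many constants. It is designed to establish thresholds, and we make no claim that it is practical.

## 3 Theory

We compare the algorithm with polynomials in the indicators $(A_e)$. Degree $n^\delta$ is the usual proxy for time $\exp(n^\delta)$ up to logarithms in the exponent (Kunisky et al. 2022). Our bounds for polynomials are unconditional. Reading them as bounds for all algorithms is conjectural. Throughout, $\varepsilon\in(0,1/2]$, and $\alpha\pm\varepsilon$ shifts every coordinate of $\alpha$.

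### 3.1 The Time–Accuracy Curve

**Theorem 1 (Optimal error at every time scale).** *Fix $\delta\in[0,1)$ and $m\in\mathcal M$.*

*(a) For every $\eta>0$, a randomized algorithm running in time $\exp\{O(n^\delta\log n)\}$ achieves*
$$\limsup_n\mathrm{RelMSE}_m\le R_m(\alpha-\varepsilon,\delta)+\eta.$$

*(b) If every $\widehat p_e$ is a polynomial of degree at most $n^{\delta+\varepsilon/(2M)}$, then*
$$\liminf_n\mathrm{RelMSE}_m\ge R_m(\alpha+\varepsilon,\delta).$$

*(c) For Lebesgue-almost every $\alpha$, both $R_m(\alpha-\varepsilon,\delta)$ and $R_m(\alpha+\varepsilon,\delta)$ tend to $R_m(\alpha,\delta)$ as $\varepsilon\downarrow0$.*

Theorem 1 identifies $\delta\mapsto R_m(\alpha,\delta)$ as the trade-off curve. It requires no finite rank, smoothness or eigenvalue condition, and order two need not be observed. The positive prices that appear on the way to $\mathcal A$ also have a statistical meaning.

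**Theorem 2 (Prices are correlation exponents).** *Let $g$ be a feature and let $0\le t<\kappa$. Suppose that estimators are also given the $\mathcal A(\alpha,\delta)$-measurable features of every node. For an estimator $F$, write $\rho^2(F)=[\mathbb E\{g(z_1)F\}]^2/\mathbb EF^2$. The following hold for large $n$.*

*(a) If $g$ is not orthogonal to $V_t(\alpha-\varepsilon,\delta)$, some polynomial-time estimator has $\rho^2(F)\ge n^{-t}/C$.*

*(b) If $g$ is orthogonal to $V_t(\alpha+\varepsilon,\delta)$, then $\rho^2(F)\le n^{-t}$ for every polynomial $F$ of degree at most $n^{\delta+\varepsilon/(2M)}$. Its coefficients may depend arbitrarily on the given features.*

Thus, up to the perturbation of the exponents, the best squared correlation is $n^{-t}$, where $t<\kappa$ is the lowest price at which $g$ becomes visible. The side information fixes global symmetries of the learnable part of the positions.

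### 3.2 The Value of an Order

We first describe the end of the curve at which time is unlimited.

**Proposition 1 (Unlimited time).** *Suppose that no $\alpha_m$ equals $1$. Let $\mathcal A_\infty$ be generated by all contractions of the kernels $f_m$ with $\alpha_m>1$. Then $\mathcal A(\alpha\pm\varepsilon,\delta)=\mathcal A_\infty$ for small $\varepsilon$ and $\delta$ close to $1$. No estimator of any kind has limiting error below the corresponding $R_m$.*

Sublinear orders therefore do not change the limiting Bayes risk. Whatever they contribute in Theorem 1 is computational.

**Corollary 1 (Which orders to retain).** *Deleting all orders with $\alpha_m\le(1+\delta)/2$ leaves $\mathcal A(\alpha,\delta)$ unchanged. The exponent $(1+\delta)/2$ cannot be increased.*

At polynomial time the dividing line is $\sqrt n$ hyperedges, far below the $n$ needed for an order to matter statistically. The next result identifies scores for which other orders are unnecessary.

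**Corollary 2 (Scores with few-node terms).** *Suppose that $s_m$ is a sum of bounded terms, each involving at most $k$ nodes, where $2\le k\le m$. If $\alpha_m>1+(k-2)\kappa$, then $R_m(\alpha,\delta)=0$.*

*In particular, take the inner-product score of Nie et al. (2026), with $\pi$ of bounded support and nonsingular covariance. If any one order has $\alpha_m>1$, then $R_{m'}(\alpha,0)=0$ for every $m'\in\mathcal M$.*

For pairwise scores the curve is therefore flat, and a computational gap requires terms involving three or more nodes.

## 4 Examples

**Example 1 (A few edges move the threshold).** Let $\pi$ be symmetric on $[-1,1]$ with no atom at zero. Take $\mathcal M=\{2,m\}$ with $m\ge3$, the scores $s_2=z_1+z_2$ and $s_m=z_1\cdots z_m$, and $\alpha_2<1<\alpha_m$. Then $R_m(\alpha,\delta)=0$ if

$$
\alpha_m>1+(m-2)\min\Big\{1-\alpha_2,\frac{1-\delta}2\Big\}. \tag{4}
$$

Under the reverse strict inequality, $\mathcal A$ is generated by $|z|$, and $R_m>0$.

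For $m=12$ and $\alpha_{12}=2.1$, order twelve alone has its threshold at $\delta=0.78$. With $n^{0.9}$ edges added, polynomial time suffices. A criterion that passes only learned features between orders would ignore these edges.

**Example 2 (Arbitrary exchange rates).** Let $\mathcal S$ be a finite set of sublinear orders with $3\notin\mathcal S$, and write $u_m=1-\alpha_m$. Let $\ell_1,\dots,\ell_J$ be any nonzero linear forms in $(u_m)_{m\in\mathcal S}$ with nonnegative integer coefficients. There is a block model on the orders $\mathcal S\cup\{3\}$, with scores not depending on $\alpha$, such that $R_3(\alpha,\delta)=0$ if

$$
\alpha_3>1+\min\Big\{\ell_1(u),\dots,\ell_J(u),\frac{1-\delta}2\Big\}. \tag{5}
$$

Under the reverse strict inequality, $\mathcal A$ is trivial and $R_3>0$.

Orders two and three alone thus produce infinitely many different phase boundaries. Moreover, take any upward-closed family of nonempty subsets of $\mathcal S$, and let the forms be $\sum_{m\in S}u_m$ over its minimal members $S$. Choose $\alpha_3\in(1,3/2)$ and all $u_m$ small. Then $R_3(\alpha,0)=0$ exactly when the retained sublinear orders form a member of the family. No fixed priority among orders, such as lowest first, is right for all models.

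## 5 Discussion

The orders of a hypergraph interact computationally even when some of them are statistically negligible, and three rules account for this interaction at the scale of powers of $n$. Our results treat all polynomial running times as equal and concern limiting errors. They therefore do not address the polynomial savings of CINE or rates of convergence. Behavior on the phase boundaries, where constants matter, remains open. So does a proof of the lower bound by reduction from a standard hardness assumption.

## Supplementary Material

### A.1 Properties of Prices

Fix $a$ and $\delta$, and abbreviate $V_t$ and $\mathcal A$. By (R0), $V_t=L^2(\pi)$ for $t\ge\kappa$. The price-zero features contain $1$ and are closed under products, so $V_0=L^2(\mathcal A)$ by the monotone class theorem. Taking $L^2$ limits in (R1) and (R2) gives

$$
\begin{aligned}
&uu'\in V_{t+t'}&&\text{for bounded }u\in V_t,\ u'\in V_{t'},\\
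&f_m[U_2,\dots,U_m]\in V_{(1-a_m+\sum_jt_j)_+}&&\text{for }U_j\in V_{t_j}.
\end{aligned} \tag{6}
$$

Increasing $a$ can only enlarge $V_t$ and $\mathcal A$. For features $h_{k+1},\dots,h_m$, define the symmetric kernel

$$
T(z_1,\dots,z_k)=\int f_m(z_1,\dots,z_m)\prod_{j>k}h_j(z_j)\,d\pi(z_j). \tag{7}
$$

**Lemma 1 (Descent).** *Suppose that $V_\sigma=L^2(\pi)$, as holds for $\sigma=\kappa$. If $k\ge2$, $h_j\in V_{t_j}$ and $a_m-\sum_{j>k}t_j>1+(k-2)\sigma$, then $T$ is $\mathcal A^{\otimes k}$-measurable.*

*Proof.* Let $W$ be the closed span of the contractions of $T$. Then $T\in W\otimes L^2(\pi)^{\otimes(k-1)}$, and symmetry gives $T\in W^{\otimes k}$. A contraction of $T$ is therefore unchanged when its inputs are projected onto $W$.

Let $\zeta>0$ be the gap in the assumed inequality. If $W\subseteq V_t$ with $t\le\sigma$, then (6) gives $W\subseteq V_{t'}$, where

$$t'=\Big\{1-a_m+\sum_{j>k}t_j+(k-1)t\Big\}_+\le(t-\zeta)_+.$$

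Starting from $t=\sigma$, finitely many steps give $W\subseteq V_0$. ∎

Since $1+(m-2)\kappa\le m/2$, the kernel $f_m$ of a dense order is $\mathcal A(a,\delta)^{\otimes m}$-measurable whenever $a\ge\alpha$.

Because $L^2(\pi)$ is separable, $\mathcal A$ is generated modulo null sets by a Borel map $c:\mathcal Z\to\mathbb R$. A *resampled pair* $(z,z')$ consists of $z\sim\pi$ and a conditionally independent copy $z'$ given $c(z)$. The pair is exchangeable, and $u(z)=u(z')$ almost surely for each $u\in V_0$.

The next lemma says that fixing an argument of $f_m$ at a typical value costs $\kappa$.

**Lemma 2 (Pinning).** *Fix $1\le k\le m$ and $t_{k+1},\dots,t_m\ge0$. Put $t=\{1-a_m+(k-1)\kappa+\sum_{j>k}t_j\}_+$. For $y\in\mathcal Z^{k-1}$ and $U\in\prod_{j>k}V_{t_j}$, let*
$$u_{y,U}(z)=\int f_m(z,y,z_{k+1},\dots,z_m)\prod_{j>k}U_j(z_j)\,d\pi(z_j).$$
*For almost every $y$, we have $u_{y,U}\in V_t$ for all $U$. If $t=0$, then for almost every $y$ and independent resampled pair $(z,z')$, we have $u_{y,U}(z)=u_{y,U}(z')$ for all $U$.*

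*Proof.* Fix $U$ and $\psi\perp V_t$. By (6), the function $y\mapsto\langle\psi,u_{y,U}\rangle$ integrates to zero against every product of features, so it vanishes almost everywhere. Letting $\psi$ range over a countable dense set proves the first claim for this $U$. The second follows for this $U$ by Fubini's theorem.

The map $U\mapsto u_{y,U}(z)$ is $L^2$-continuous, uniformly in $(y,z)$. Both claims therefore extend from a countable dense set of $U$ to all $U$. ∎

### A.2 The Resampling Expansion

In this subsection $a=\alpha+\varepsilon$ and $D=n^{\delta+\varepsilon/(2M)}$.

**Proposition A.** *Let $G$ be a bounded function on $\mathcal Z^k$. Assume one of the following.*

*(i) $\mathbb E(G\mid\mathcal A^{\otimes k})=0$, and $t=0$.*

*(ii) $k=1$, $0\le t<\kappa$, and $G\perp V_t$.*

*Let $F$ be a square-integrable polynomial of degree at most $D$ in $(A_e)$, with coefficients depending on $c(z_1),\dots,c(z_n)$. Then, for large $n$,*
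$$[\mathbb E\{G(z_1,\dots,z_k)F\}]^2\le Cn^{-t-\varepsilon/2}\,\mathbb EF^2.$$

Expanding orthogonally in the noise and exhibiting a dual certificate is the strategy of Schramm and Wein (2022) and Sohn and Wein (2025). Our certificate is built by resampling. It is allowed to depend on the positions, and no cumulants have to be bounded.

*Proof.* **Step 1: Expansion.** Take $F$ multilinear. For a set $H$ of candidates, let $F_H(z)$ be the mixed derivative of $F$ in the variables of $H$, evaluated at $(p_e(z))$. Then $\mathbb E(F\mid z)=F_\varnothing(z)$, $F_H=0$ for $|H|>D$, and

$$
\mathbb E(F^2\mid z)=\sum_HF_H(z)^2\prod_{e\in H}p_e(1-p_e). \tag{8}
$$

Let $(z_i,z_i')$ be independent resampled pairs, and let $z^{(i)}$ be $z$ with $z_i$ replaced by $z_i'$. Swapping one pair preserves the joint law and the coefficients of $F$. Suppose that $\Phi(z,z')$ is bounded and does not involve $z_i'$. The swap and Taylor's formula give

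$$
\mathbb E\{\Phi F_H(z)\}=\sum_J\mathbb E\Big[\Phi(z^{(i)},z')\prod_{e\in J}\{p_e(z^{(i)})-p_e(z)\}\,F_{H\cup J}(z)\Big], \tag{9}
$$

where $J$ ranges over sets of candidates that contain $i$ and are not in $H$.

Start from $\Phi=G$ and $H=\varnothing$, with a queue holding the *roots* $1,\dots,k$. Remove the first node $i$ from the queue and apply (9). In the term indexed by $J$, say that $i$ *owns* the edges of $J$. Scan these edges in a fixed order, and append to the queue each node not seen before. Repeat until the queue is empty. Each node is processed at most once.

A complete sequence of choices is a *history* $\omega$, with edge set $H(\omega)$. Its integrand is

$$\Phi_\omega=G(z_1',\dots,z_k')\prod_{e\in H(\omega)}\Delta_e.$$

Here $\Delta_e$ is the value of $p_e$ with the owner's position primed, minus its value with that position unprimed. In both terms, another node of $e$ is primed exactly when it is processed after the owner.

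For a dense order, $\Delta_e=0$ almost surely by Lemma 1, so only sparse orders occur. Write

$$p_e=\varrho_mf_m-\frac{\varrho_m^2f_m^2}{1+\varrho_mf_m},$$

and split $\Delta_e$ accordingly. From now on a history also marks each edge as *main* or *remainder*, and $\Delta_e$ denotes the marked part. Put $\gamma_e=\alpha_m$ for a main edge and $\gamma_e=1-\kappa-\varepsilon\ge0$ for a remainder edge. Then

$$
\frac{\Delta_e^2}{p_e(1-p_e)}\le Cn^{\gamma_e-|e|}. \tag{10}
$$

For a remainder edge this holds because $\varrho_m^3\le n^{-m}$.

Let $\varphi_\omega=\mathbb E(\Phi_\omega\mid z)$, so that $\mathbb E(GF)=\sum_\omega\mathbb E\{\varphi_\omega F_{H(\omega)}\}$. A history is determined by its edges, owners and marks. Hence at most $(2M)^{|H|}$ histories share an edge set $H$. The Cauchy–Schwarz inequality with (8) and (10) gives

$$
\{\mathbb E(GF)\}^2\le C\,\mathbb EF^2\sum_{\omega:\ \varphi_\omega\ne0,\ |H(\omega)|\le D}C^{|H(\omega)|}\prod_{e\in H(\omega)}n^{\gamma_e-|e|}. \tag{11}
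$$

Here $\varphi_\omega\neq0$ means that $\varphi_\omega$ does not vanish almost surely. The history without edges has $\varphi_\omega=\mathbb E(G\mid\mathcal A^{\otimes k})=0$ in both cases (i) and (ii).

**Step 2: Which histories survive.** A *leg* is a pair $(e,j)$ with $j$ a node of $e$ other than its owner. Each of the $u$ non-root nodes has one *discovery leg*, at which it was first seen. Let

$$x=\sum_e(|e|-1)-u$$

count the other legs. We claim that $\varphi_\omega\neq0$ implies

$$
\sum_e(1-\gamma_e-\varepsilon)+2\kappa x\ge t. \tag{12}
$$

Call a node *pinned* if it has a leg that is not a discovery leg. In case (i), also pin all roots. Let $y$ be the number of legs at pinned nodes. Then $y\le2x$. If the root is pinned in case (ii), then $y\le2x-1$, since the root has no discovery leg.

The *children* of an edge $e$ are the edges owned by the unpinned non-owner nodes of $e$. An unpinned non-root node has exactly one leg, so this relation is a forest. Its top edges are those owned by pinned nodes or roots. From the leaves upward, define

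$$
t_e=1-\gamma_e-\varepsilon+\kappa\,\#\{\text{legs of }e\text{ at pinned nodes}\}+\sum_{e'\text{ child of }e}t_{e'}.
$$

The sum of $t_e$ over the top edges is $\sum_e(1-\gamma_e-\varepsilon)+\kappa y$.

Fix the pairs $(z_j,z_j')$ of the pinned nodes outside the finitely many null sets of Lemma 2. Multiply $\Phi_\omega$ by a feature $\theta_j(z_j)$ for each unpinned node $j$. If the integral over the unpinned pairs vanishes for all such features, then $\varphi_\omega=0$.

Consider an edge $e$, with owner $o$, whose strict descendants all have $t_{e'}>0$. Integrate out the unpinned non-owner nodes of $e$ and of its descendants. These variables appear in no edge outside this subtree. We show by induction that the result is

$$
u_e(z_o')-u_e(z_o),\qquad\text{with }u_e\text{ bounded and }u_e\in V_{(t_e)_+}. \tag{13}
$$

An unpinned non-owner node $j$ of $e$ appears primed in $\Delta_e$. After the edges it owns have been treated, integrating out $z_j$ leaves

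$$
U_j(z_j')=\mathbb E\Big[\theta_j(z_j)\prod_{e'\text{ owned by }j}\{u_{e'}(z_j')-u_{e'}(z_j)\}\ \Big|\ z_j'\Big].
$$

Expand the product. Each term is a product of some of the $u_{e'}(z_j')$ with a bounded $\mathcal A$-measurable function of $z'_j$. By (6), $U_j\in V_{\sum_{e'}t_{e'}}$. For a main edge, Lemma 2 now gives (13). For a remainder edge, $t_e\ge\kappa$, so the membership in (13) is automatic.

Suppose some $t_e\le0$, and choose such an $e$ with no strict descendant of the same kind. It is a main edge. The difference (13) then vanishes almost surely. This follows from $u_e\in V_0$ if $o$ is unpinned, and from the second part of Lemma 2 if $o$ is pinned. Thus $\varphi_\omega\neq0$ forces every $t_e$ to be positive. This proves (12) in case (i).

In case (ii) with a pinned root, the bound $y\le2x-1$ shows that the left side of (12) exceeds $\kappa>t$. If the root is unpinned, the integral has the factor $\langle G,U_1\rangle$. Here $U_1$ is defined as above and lies in $V_{t'}$, where $t'$ is the sum of $t_e$ over the edges owned by the root. This factor vanishes unless $t'>t$. All other top edges have $t_e>0$, so (12) holds again.

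**Step 3: Counting.** Consider a surviving history with $L\ge1$ edges. By (12) and $1-2\kappa=\delta$,

$$
\prod_en^{\gamma_e-|e|}=n^{-\sum_e(1-\gamma_e)-u-x}\le n^{-t-\varepsilon L-u-\delta x}.
$$

Encode the history by a word of length $O(L)$ over a fixed alphabet, together with the names of the nodes at its legs. The word lists, for each processed node, the orders and marks of its edges and which legs are discovery legs. There are at most $C^L$ words. A word determines $u$ and $x\le ML$, and admits at most $n^u(k+ML)^x$ choices of names.

The sum in (11) is therefore at most

$$
n^{-t}\sum_{1\le L\le D}C^Ln^{-\varepsilon L}\max\Big\{1,\frac{k+ML}{n^\delta}\Big\}^{ML}
\le n^{-t}\sum_{L\ge1}(Cn^{-\varepsilon/2})^L.
$$

This proves the proposition. ∎

### A.3 A Denoising Lemma

We use the following result of Raghavendra et al. (2017, Theorem 1.3).

> Let $k\ge3$, $\delta\in[0,1)$ and $\varepsilon'>0$. Include each tuple of $[n]^k$ independently with probability $p$, as a parity constraint with a uniformly random sign. Suppose that $pn^{k-1}\ge\widetilde O(n^{(k/2-1)(1-\delta)})$, where $\widetilde O$ hides logarithms and dependence on $k$ and $\varepsilon'$. Then, with high probability, the degree-$O(n^\delta)$ sum-of-squares relaxation certifies that at most a fraction $1/2+\varepsilon'$ of the constraints can be satisfied.

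Let $\mathcal K$ be the set of arrays $\Psi(i_1,\dots,i_k)=\widetilde{\mathbb E}(\xi_{1,i_1}\cdots\xi_{k,i_k})$. Here $\widetilde{\mathbb E}$ ranges over the pseudo-expectations of this degree, taken to be at least $2k$, in $kn$ sign variables. For $k\le2$ use degree $2k$.

The set $\mathcal K$ is convex and symmetric, and its entries lie in $[-1,1]$. It contains $v_1\otimes\dots\otimes v_k$ for all $v_j\in[-1,1]^n$. Problem (3) can be solved to any fixed accuracy in time $n^{O(n^\delta)}$.

**Lemma 3.** *Fix $k\ge1$ and $\zeta\in(0,1/2]$, and put $\lambda_0=n^{1+(k-2)_+\kappa+\zeta}$. There is a sequence $\tau_n\to0$ with the following property. Let $\lambda\ge\lambda_0$, and let $N(x)$, $x\in[n]^k$, be independent with $\mathbb P\{N(x)\ne0\}\le\lambda/n^k$ and $\sum_x\operatorname{Var}N(x)\le\lambda$. Then*
$$\mathbb E\sup_{\Psi\in\mathcal K}\Big|\sum_x\{N(x)-\mathbb EN(x)\}\Psi(x)\Big|\le\tau_n\lambda.$$

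*Proof.* For $k=1$, the Cauchy–Schwarz inequality gives the bound $\sqrt{n\lambda}$.

For $k\ge2$, let $Q(p)=\mathbb E\sup_{\Psi}|\sum_xb_x\chi_x\Psi(x)|$, with independent Bernoulli$(p)$ variables $b_x$ and independent uniform signs $\chi_x$. Put $p_0=\lambda_0/n^k$. We first show that $Q(p_0)=o(\lambda_0)$.

For $k\ge3$, apply the quoted theorem with $kn$ variables. The supremum is $o(\lambda_0)$ in probability. It is bounded by the number of constraints, whose second moment is $O(\lambda_0^2)$, so its mean is also $o(\lambda_0)$. By Jensen's inequality, restricting to tuples with one variable from each block does not increase this mean. For $k=2$, Grothendieck's inequality reduces the supremum to sign vectors, up to a constant. Hoeffding's inequality and a union bound then give $O(\sqrt{n\lambda_0})$.

The function $Q$ is nondecreasing. A Bernoulli$(p)$ variable is a sum of $\lceil p/p_0\rceil$ Bernoulli variables with means at most $p_0$. Hence $Q(p)\le\tau_n'pn^k$ for all $p\ge p_0$, with $\tau_n'\to0$.

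Now symmetrize, using $\Delta=N-N'$ for an independent copy $N'$. Entries with $|\Delta(x)|>K$ contribute at most $\sum_x\mathbb E\Delta(x)^2/K\le2\lambda/K$. By the contraction principle, the other entries contribute at most

$$KQ(\min\{1,2\lambda/n^k\})\le2K\tau_n'\lambda.$$

Take $K=(\tau_n')^{-1/2}$. ∎

### A.4 Analysis of the Algorithm

In this subsection $a=\alpha-\varepsilon$. For each sparse order, fix $b_m\in(\max\{a_m,0\},\alpha_m)$.

**Folds.** To obtain $K$ folds of a sparse order, keep each present hyperedge with probability $Km!\,n^{b_m-\alpha_m}$. Give each kept hyperedge a uniformly random fold and ordering.

Given $z$, compare the result with $K$ independent Poisson processes on ordered tuples of distinct nodes, each with intensity $n^{b_m-m}f_m$. The total variation distance is $O(n^{b_m-m}\varrho_m)$ per candidate, hence $O(n^{b_m+\alpha_m-m})=o(1)$ in all. We use a bounded number of folds and bounded losses, so we may treat the folds as exactly Poisson. A fold can be thinned further to exponent $a_m$.

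**Learnable functions.** Call a bounded function $g$ on $\mathcal Z^k$ *learnable* if the following holds for each $\eta>0$. Some procedure within the time budget, using the dense orders and boundedly many folds, returns a list of arrays of bounded length such that

$$
\limsup_n\ \mathbb E\min_{\widehat g\in\text{list}}\|\widehat g-g(z)\|_n^2\le\eta.
$$

We always clip the arrays at $\pm\|g\|_\infty$. Linear combinations, products and tensor products of learnable functions are learnable, by combining lists. So is any bounded $L^2$ limit of learnable functions.

Let $\mathcal L$ be the class of learnable features that are $\mathcal A(\alpha,\delta)$-measurable. By the monotone class theorem, $\mathcal L$ contains every feature measurable with respect to the $\sigma$-field that $\mathcal L$ generates.

**Lemma 4.** *Every contraction of a learnable kernel is learnable.*

*Proof.* View each array $\widehat T$ in the list for $T$ as an operator from $\mathbb R^{[n]^{k-1}}$ to $\mathbb R^n$, with the norms $\|\cdot\|_n$. Its Hilbert–Schmidt norm is bounded, so it has $O(\eta^{-2})$ singular values above $\eta$. The image of the ball of radius $\prod_j\|g_j\|_\infty$ therefore has a computable $O(\eta)$-net of bounded size. Output the union of these nets.

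The image of $g_2(z)\otimes\dots\otimes g_k(z)$ under $\widehat T$ lies within $C\|\widehat T-T(z)\|_n$ of its image under $T(z)$. The latter approaches $T[g_2,\dots,g_k](z)$ in mean square by the law of large numbers. ∎

**Probes.** A *probe* is a pair $(h,t)$ with $t<\kappa$, generated by the following rules.

- **(P0)** $(h,0)$ is a probe for each $h\in\mathcal L$.
- **(P1)** If $(h,t)$ and $(h',t')$ are probes and $t+t'<\kappa$, then $(hh',t+t')$ is a probe.
- **(P2)** If $m$ is sparse, $(h_j,t_j)$ are probes, and $t=1-a_m+\sum_{j=2}^mt_j\in(0,\kappa)$, then $(f_m[h_2,\dots,h_m],t)$ is a probe.

By (6), every probe satisfies $h\in V_t(\alpha,\delta)$. A probe with $t=0$ belongs to $\mathcal L$.

**Lemma 5.** *For a dense order, $f_m$ is learnable with a list of length one. For a sparse order, let $(h_j,t_j)$, $k<j\le m$, be probes with $a_m-\sum_{j>k}t_j\ge1+(k-2)_+\kappa$. Then the kernel $T$ in (7) is learnable.*

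*Proof.* We treat the sparse case first.

**Step 1: Leaves.** Learn, to accuracy $\eta$, the finitely many features introduced by (P0) in the derivations of the $h_j$. Run the remaining steps for every combination of list entries. For the analysis, condition on $z$ and the data used so far, and fix the best combination.

For each probe $h$ in the derivations, define $\bar h\in\mathbb R^n$ by repeating its derivation empirically. Use the estimated leaves. Replace each $d$-fold integral by $n^{-d}$ times the sum over tuples for which all nodes in the kernel are distinct. Define $\bar T$ in the same way.

These arrays are bounded uniformly in $n$ and $\eta$. Each operation is Lipschitz in $\|\cdot\|_n$ on bounded inputs. Induction and the law of large numbers give, unconditionally,

$$
\mathbb E\|\bar T-T(z)\|_n^2\le C\eta+o(1), \tag{14}
$$

with $C$ independent of $\eta$.

**Step 2: Probe vectors.** For (P0), let $w$ be the estimated leaf. For (P1), multiply the two vectors entrywise. For (P2), use (2) with $k=1$ and a fold thinned to exponent $a_m$. Every occurrence of (P2) receives its own fold, so the inputs to each operation are conditionally independent. We claim that, conditionally and uniformly in $i\ne i'$,

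$$
\begin{gathered}
\mathbb Ew_i=n^{-t}\bar h_i,\qquad \mathbb Ew_i^2+\mathbb P(w_i\ne0)\le Cn^{-t},\\
\operatorname{Cov}(w_i,w_{i'})=o(n^{-2t}).
\end{gathered} \tag{15}
$$

This is immediate for (P0), and independence preserves it under (P1).

Consider (2) for general $k$, with inputs satisfying (15) and a fold of exponent $\nu$. Put $\lambda=n^{\nu-\sum_jt_j}$ and $v^{(j)}=n^{t_j-1}w^{(j)}$. Given the inputs, the $N(x)$ are independent compound Poisson variables with means $\lambda n^{-k}X(x)$, where

$$
X(x)=\sum_{i_{k+1},\dots,i_m}f_m(z_x,z_{i_{k+1}},\dots,z_{i_m})\prod_{j>k}v^{(j)}_{i_j}
$$

and the sum is restricted to distinct nodes. By (15),

$$\sum_i|\mathbb Ev_i^{(j)}|\le C,\qquad\sum_{i,i'}|\operatorname{Cov}(v^{(j)}_i,v^{(j)}_{i'})|\le Cn^{t_j-1}+o(1)=o(1).$$

Expanding the variance and using the independence of the inputs gives, uniformly in $x$,

$$
\mathbb EX(x)=\bar T(x),\qquad\operatorname{Var}X(x)=o(1). \tag{16}
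$$

Here $\bar T$ is the empirical kernel for these inputs. Given the inputs, both $\operatorname{Var}N(x)$ and $\mathbb P\{N(x)\ne0\}$ are at most $\Lambda/n^k$, where

$$
\Lambda=Cn^{\nu-m+k}\Big(\prod_j\|w^{(j)}\|_2^2+\prod_j|\operatorname{supp}w^{(j)}|\Big),\qquad\mathbb E\Lambda\le C\lambda. \tag{17}
$$

For (P2) we have $k=1$, $\nu=a_m$ and $\lambda/n=n^{-t}$. Then (16) and (17) give the first line of (15). Also $\operatorname{Cov}(w_i,w_{i'})=n^{-2t}\operatorname{Cov}\{X(i),X(i')\}=o(n^{-2t})$. This completes the induction.

**Step 3: Fitting.** Form (2) with the $k$ of the lemma and $\nu=b_m$, and put $Y=n^kN/\lambda$. Since $b_m>a_m$, we have $\lambda\ge\lambda_0$ for some $\zeta>0$. Apply Lemma 3 given the inputs, with $\max\{\lambda,\Lambda\}$ in place of $\lambda$. Together with (16) and (17), this gives

$$
\mathbb E\sup_{\Psi\in\mathcal K}|\langle Y-\bar T,\Psi\rangle_n|\to0. \tag{18}
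$$

Choose a finite sum $T^0$ of tensor products of features with $\|T-T^0\|^2\le\eta$. Then $T^0(z)\in B\mathcal K$ for a constant $B$. A solution of (3) to accuracy $\eta$ satisfies

$$
\|\widehat T-\bar T\|_n^2\le\|T^0(z)-\bar T\|_n^2+\eta+4B\sup_{\Psi\in\mathcal K}|\langle Y-\bar T,\Psi\rangle_n|.
$$

By (14) and (18), $\mathbb E\|\widehat T-T(z)\|_n^2\le C\eta+o(1)$. Hence $T$ is learnable.

For a dense order, take $k=m$. Put $Y(x)=A_e/\varrho_m$ when $x$ is an ordering of $e$, and $Y(x)=0$ when $x$ repeats a node. Split the tuples into $m!$ classes by the relative order of their entries. Within a class the indicators are independent given $z$, so Lemma 3 applies with $\lambda=Cn^{\alpha_m}$. This gives (18) with $\bar T=f_m(z)$, and the rest of Step 3 is unchanged. ∎

**Lemma 6.** *If $g$ has a price $t<\kappa$ under $a$, then $(g,t')$ is a probe for some $t'\le t$. Consequently, every $\mathcal A(a,\delta)$-measurable feature is learnable.*

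*Proof.* We use induction on the derivation. Rules (R0) and (R1) are immediate. Suppose $g=f_m[g_2,\dots,g_m]$ arises from (R2). If $m$ is dense, then $g\in\mathcal L$ by Lemmas 1, 4 and 5.

Let $m$ be sparse, and suppose that exactly $k-1$ inputs enter with price at least $\kappa$. By symmetry, take these to be $g_2,\dots,g_k$. By induction, the others are probes with prices $t_j'\le t_j$.

If $k\ge2$, then $1-a_m+(k-1)\kappa+\sum_{j>k}t_j'\le t<\kappa$. Hence $a_m-\sum_{j>k}t_j'>1+(k-2)\kappa$. Lemmas 4 and 5 show that $g$ is learnable. Lemma 1 shows that it is $\mathcal A(\alpha,\delta)$-measurable. Thus $g\in\mathcal L$.

If $k=1$, put $t'=1-a_m+\sum_jt_j'\le t$. When $t'>0$, rule (P2) applies. When $t'\le0$, Lemma 5 and (6) give $g\in\mathcal L$.

In particular, all features of price zero lie in $\mathcal L$, which proves the last assertion. ∎

### A.5 Proofs of Theorems 1 and 2

Since $p_e/\varrho_m=f_m(z_e)+o(1)$ uniformly, it suffices to study the estimation of $f_m(z_e)$.

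**Theorem 1(a).** For a dense order, use Lemma 5. For a sparse order, let $\bar f=\mathbb E\{f_m\mid\mathcal A(\alpha-\varepsilon,\delta)^{\otimes m}\}$. This is an $L^2$ limit of sums of tensor products of learnable features, by Lemma 6. Hence it is learnable.

Take a list for $\bar f$ with accuracy $\eta'$. Let $Y$ be $n^{m-b_m}$ times the count array of a fresh fold. Select the entry $\widehat\Psi$ of the list that maximizes $2\langle Y,\Psi\rangle_n-\|\Psi\|_n^2$. For each entry, $\langle Y-f_m(z),\Psi\rangle_n$ has conditional mean $O(1/n)$ and conditional variance $O(n^{-b_m})$. Therefore

$$
\mathbb E\|\widehat\Psi-f_m(z)\|_n^2\le(\|f_m-\bar f\|+\sqrt{\eta'})^2+o(1).
$$

Let $\widehat p_e$ be $\varrho_m$ times the average of $\widehat\Psi$ over the orderings of $e$, and take $\eta'$ small.

**Theorem 1(b).** Now let $\bar f=\mathbb E\{f_m\mid\mathcal A(\alpha+\varepsilon,\delta)^{\otimes m}\}$, $G=f_m-\bar f$ and $F=\widehat p_e/\varrho_m$. The difference $F-\bar f(z_e)$ is a polynomial of the kind allowed in Proposition A(i). Let $d$ be its $L^2$ norm. Then, uniformly in $e$,

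$$
\mathbb E\{F-f_m(z_e)\}^2\ge\|G\|^2+d^2-2Cn^{-\varepsilon/4}d\ge\|G\|^2-C^2n^{-\varepsilon/2}.
$$

**Theorem 1(c).** The function $R_m(\cdot,\delta)$ is nonincreasing in every coordinate, and hence Lebesgue measurable. Along each line with direction $(1,\dots,1)$ it has at most countably many discontinuities. Fubini's theorem finishes the proof. ∎

**Theorem 2(b)** is Proposition A(ii), since $\mathcal A(\alpha,\delta)\subseteq\mathcal A(\alpha+\varepsilon,\delta)$.

**Theorem 2(a).** By Lemma 6 there is a probe $(h,t')$ with $t'\le t$ and $\langle g,h\rangle\ne0$. Its leaves are $\mathcal A(\alpha,\delta)$-measurable, so they are given exactly. Build its vector $w$ as in Lemma 5, which takes polynomial time. By (15), $n^{t'}\langle w,g(z)\rangle_n\to\langle g,h\rangle$ in probability.

Let $E$ be the observable event $n^{-1}\sum_i(w_i^2+|w_i|)\le Kn^{-t'}$. By (15), $\mathbb P(E)\ge1/2$ for a large constant $K$ and large $n$. Put $F=w_1\mathbf 1_E$. Exchangeability gives $\mathbb EF^2\le Kn^{-t'}$ and

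$$
n^{t'}\mathbb E\{g(z_1)F\}=\mathbb E\{n^{t'}\langle w,g(z)\rangle_n\mathbf 1_E\}=\langle g,h\rangle\,\mathbb P(E)+o(1).
$$

The middle integrand is bounded, so the Poisson approximation changes its mean by $o(1)$. Hence $\rho^2(F)\ge n^{-t'}/C\ge n^{-t}/C$. ∎

### A.6 Remaining Proofs

**Proposition 1.** Choose $\varepsilon$ and $\kappa$ so small that, for $a=\alpha\pm\varepsilon$, we have $a_m>1+(m-2)\kappa$ when $\alpha_m>1$, and $a_m<1-\kappa$ when $\alpha_m<1$. Lemma 1 gives $\mathcal A_\infty\subseteq\mathcal A$. Conversely, contractions of sublinear orders have prices above $\kappa$. By induction, every feature with a price below $\kappa$ is $\mathcal A_\infty$-measurable.

For the lower bound, resample the positions in $e$ given their $\mathcal A_\infty$-measurable features, obtaining $z_e'$. This changes no probability in the orders with $\alpha_m>1$. With probability $1-o(1)$, no sublinear hyperedge meets $e$ under either set of positions. The two data sets can therefore be coupled to agree with probability $1-o(1)$.

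We may take $F=\widehat p_e/\varrho_m$ bounded, by clipping. Then

$$\mathbb E\{F-f_m(z_e)\}^2=\mathbb E\{F-f_m(z_e')\}^2+o(1).$$

Given the $\mathcal A_\infty$-measurable features, $z_e'$ is independent of the data. The right side is thus at least $\|f_m-\mathbb E(f_m\mid\mathcal A_\infty^{\otimes m})\|^2-o(1)$. ∎

**Corollary 1.** If $\alpha_m\le(1+\delta)/2=1-\kappa$, then (R2) for order $m$ only gives prices at least $\kappa$, which (R0) already offers. Sharpness follows from (4). ∎

**Corollary 2.** Let $\bar f=\mathbb E(f_m\mid\mathcal A^{\otimes m})$. Lemma 1 with all $h_j=1$ shows that the $k$-node marginal of $f_m$ is $\mathcal A^{\otimes k}$-measurable. Hence $f_m$ and $\bar f$ have the same $k$-node marginals, and $\int(f_m-\bar f)\log f_m=0$. Also $\int(f_m-\bar f)\log\bar f=0$. Subtracting gives

$$\int(f_m-\bar f)(\log f_m-\log\bar f)=0,$$

which forces $f_m=\bar f$.

For the inner-product score, $s_m$ is therefore $\mathcal A^{\otimes m}$-measurable. Contract it with a coordinate of $z-\mathbb Ez$ in one slot and with constants in the others. This gives the corresponding coordinate of $\operatorname{Cov}(\pi)z$, up to a nonzero factor and an additive constant. So $z$ itself is $\mathcal A$-measurable. ∎

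**Example 1.** Put $\sigma=\min\{1-\alpha_2,\kappa\}$. The feature $f_m[1,\dots,1](z)=\mathbb E\cosh(zz_2\cdots z_m)$ has price zero and is strictly increasing in $|z|$. Hence $V_0$ contains all even functions.

The feature $f_2[1]\propto e^z$ has price $1-\alpha_2$. Thus $\sinh z\in V_{1-\alpha_2}$, and its products with even features are dense among the odd functions. It follows that $V_\sigma=L^2(\pi)$. Under (4), Lemma 1 with $k=m$ gives $R_m=0$.

Under the reverse inequality, we show by induction that every feature with a price below $\sigma$ is even. Contractions of order two cost at least $\sigma$. A contraction of order $m$ is even as soon as one input is even. Otherwise its price is at least $1-\alpha_m+(m-1)\sigma>\sigma$. So $\mathcal A$ is generated by $|z|$, and

$$R_m=\frac{\mathbb E\sinh^2(z_1\cdots z_m)}{\mathbb E\exp(2z_1\cdots z_m)}>0.\qquad∎$$

**Example 2.** Write $\ell_j(u)=u_{m_{j,1}}+\dots+u_{m_{j,d_j}}$, with repetitions allowed. Let a position consist of independent uniform signs $y$ and $x_{j,l}$, for $j\le J$ and $1\le l\le d_j$. Put $x_{j,0}=1$ and $X=\sum_jx_{j,d_j}$. For a small $\theta>0$, define

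$$
\begin{aligned}
f_m&=1+\theta\sum_{(j,l):\,m_{j,l}=m}\ \sum_{i\ne i'}x_{j,l}(z_i)\,x_{j,l-1}(z_{i'}),\qquad m\in\mathcal S,\\
f_3&=1+\theta\sum_{i=1}^3X(z_i)\prod_{i'\ne i}y(z_{i'}).
\end{aligned}
$$

If $\alpha_3>1+\kappa$, Lemma 1 gives $R_3=0$. Suppose instead that $\alpha_3>1+\ell_j(u)$ for some $j$. Put $h_0=1$ and $h_l=f_{m_{j,l}}[h_{l-1},1,\dots,1]$. Then $h=h_{d_j}$ has price $\ell_j(u)$ and does not involve $y$. Its Fourier coefficients are nonnegative, and the coefficient of $x_{j,d_j}$ is positive.

The kernel (7) for order three, with $k=2$ and input $h$, is $\langle1,h\rangle+\theta\langle X,h\rangle\,y\otimes y$. Lemma 1 gives $y\in V_0$. Then $X\propto f_3[y,y]\in V_0$, so $R_3=0$.

Now assume the reverse of (5). Give $x_{j,l}$ the weight $u_{m_{j,1}}+\dots+u_{m_{j,l}}$, and give $y$ the weight $\kappa$. For a product $\chi$ of distinct signs, let $v(\chi)$ be the minimum of $\kappa$ and its total weight. We claim that a feature of price $t$ lies in the span of the $\chi$ with $v(\chi)\le t$.

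Rule (R0) respects the claim because $v\le\kappa$, and (R1) respects it because $v(\chi\chi')\le v(\chi)+v(\chi')$. For (R2) with $m\in\mathcal S$, use $|v(x_{j,l})-v(x_{j,l-1})|\le u_{m_{j,l}}$.

For (R2) with $m=3$, the only nonconstant outputs come from the inputs $(y,y)$ and $(x_{j,d_j},y)$. Their prices are at least $1-\alpha_3+2\kappa$ and $1-\alpha_3+v(x_{j,d_j})+\kappa$, respectively, and both exceed $\kappa$. This proves the claim. Since $v(\chi)>0$ for $\chi\neq1$, the $\sigma$-field $\mathcal A$ is trivial. ∎
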